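\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\mc}{\mathrm{mc}}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}
\title{A dichotomy for maximum likelihood estimation in the $\lambda$-exponential family}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A dichotomy for the $\lambda$-exponential family}
\institute{}
\maketitle

\begin{abstract}
Let $\lambda<0$, and consider a $\lambda$-exponential family whose dual parameter set is convex and contains the observations. We show that uniqueness in this one family decides the complexity of maximum likelihood estimation in all of its Dirichlet powers, which are the analogues of independent products. If the iteration of Tian, Wong, Yang and Zhang has a single fixed point for every sample, then in every power it converges globally, at rates that depend only on the Hilbert diameter of the data. Otherwise, approximating the maximum likelihood in the powers is NP-hard. A convexity property of the dual potential separates the two cases, and we make it explicit for power functions on homogeneous cones. We also treat centered Student $t$ models with fixed rational degrees of freedom on a known forest. There, approximating the maximum likelihood is NP-hard, and finding any fixed point to high precision is CLS-hard.
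\end{abstract}

\section{Introduction} \label{sec:intro}
We study densities, with respect to a measure $\nu$ on a space $\X$, in which a negative power takes the place of the exponential function.

\begin{definition}[$\lambda$-exponential family \cite{WZ22}]
For $\lambda<0$ and a statistic $F:\X\to\R^d$, the associated $\lambda$-exponential family consists of the densities
\[
p(x;\theta)=(1+\lambda\theta\cdot F(x))^{1/\lambda}e^{-\varphi(\theta)},
\]
where $1+\lambda\theta\cdot F>0$ and the potential $\varphi$ makes the total mass equal to one.
\end{definition}

Examples are the heavy-tailed $q$-Gaussian (Student $t$) distributions and the Dirichlet perturbation. The {\it $\lambda$-duality} of Wong and Zhang \cite{WZ22} provides a dual potential $\psi$ and a dual parameter $\eta$, which ranges over a set $\Xi$. Given data $x_1,\ldots,x_n$, Tian, Wong, Yang and Zhang \cite{TWYZ25} search for the maximum likelihood estimate (MLE) by iterating
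\begin{equation} \label{eqn:original}
\eta(k+1)=\sum_{i=1}^n w_iF(x_i),\qquad w_i\propto\frac{1}{1+\lambda\theta(k)\cdot F(x_i)},\qquad \sum_{i=1}^n w_i=1.
\end{equation}
They prove that the likelihood increases and that a fixed point exists. They leave open its uniqueness, the further analysis of the iteration, and the comparison with other methods such as \cite{GCE24}.

Answers are known for particular models. For the Dirichlet perturbation, \eqref{eqn:original} is Sinkhorn's matrix scaling, which converges linearly by Birkhoff's contraction theorem \cite{FL89}. For the unconstrained $t$-distribution with at least one degree of freedom, uniqueness for data in general position is due to Kent and Tyler \cite{KT91}; see also \cite{KTV94,T87}. These arguments use order-preserving maps or affine symmetry, which a general family lacks. Already for the graphical $t$ models of Finegold and Drton \cite{FD11}, Vogel and Tyler \cite{VT14} leave uniqueness open and suggest that the constrained estimator is harder to compute.

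Our main result, Theorem \ref{thm:main}, covers every family for which, as in \cite{TWYZ25}, $\Xi$ is convex and contains the observations. It concerns the family together with its {\it Dirichlet powers}. These are formed as the Dirichlet perturbation is formed from a single point. Exactly one of the following holds.
\begin{enumerate}
\item[(I)] The fixed point is unique for every sample. In every power, the iteration converges linearly to the MLE from every starting point. It brings the normalized log likelihood within $\varepsilon$ of its maximum in $\lceil\Delta^2/(2\varepsilon)\rceil$ steps, where $\Delta$ is the Hilbert diameter of the data.
\item[(II)] Some sample has several fixed points. It is then NP-hard to approximate the maximum of the normalized log likelihood in the $m$-th power within a certain constant, even when $\Delta=O(\log m)$.
\end{enumerate}
So, unless $\mathrm{P}=\mathrm{NP}$, the iteration \eqref{eqn:original} succeeds on every family whose powers admit a polynomial-time approximation scheme of any kind. The case is determined by a convexity property of the dual potential. In Section \ref{sec:homogeneous} we reduce this property to inequalities between exponents for power functions on homogeneous cones. In Section \ref{sec:graphical} we prove stronger hardness results for centered $t$ models on forests, where the Gaussian MLE has a closed form. All hardness statements concern worst-case data in growing dimension.

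Several ingredients have precedents. Convex programs in logarithmic weights were used for determinants and hyperbolic polynomials by Barthe \cite{B98} and Gurvits \cite{G04}. Once convexity estimates are available, we derive rates as is done for Sinkhorn's algorithm \cite{AKL22,DGK18}. Matsui \cite{M96} showed that minimizing a product of linear forms over a polytope is NP-hard, but there the polytope is part of the input, whereas our family is fixed and arbitrary. The form of the dichotomy is inspired by results on spin systems \cite{S10} and valued constraint satisfaction \cite{TZ16}.

\section{Uniqueness and complexity via the dual potential} \label{sec:main}
We use homogeneous coordinates. Replace $x$ by $y=(1,F(x))$ and the parameter by $(1,\lambda\theta)$, again denoted by $\theta$, and allow positive multiples of both. Regard $\nu$ as a measure on $\R^{d+1}\setminus\{0\}$. Let $K$ be the closed convex cone generated by its support, $K^\circ$ the interior of $K$, and $\Omega$ the interior of the dual cone $K^*$. Then $p(y;\theta)=(\theta\cdot y/\Phi(\theta))^{1/\lambda}$, and
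\begin{equation} \label{eqn:potentials}
\Phi(\theta):=\left(\int(\theta\cdot y)^{1/\lambda}\dd\nu(y)\right)^{\lambda},\qquad \Psi(y):=\inf_{\theta\in\Omega}\frac{\theta\cdot y}{\Phi(\theta)}
\end{equation}
are the $1$-homogeneous extensions of $e^{\lambda\varphi}$ and $e^{\lambda\psi}$. Uniqueness and convergence of parameters are always understood up to a positive factor.

\begin{assumption} \label{ass:main}
The cone $K$ has nonempty interior and contains no line, the integral in \eqref{eqn:potentials} is finite on $\Omega$, and $\nabla\log\Phi$ maps $\Omega$ onto $K^\circ$. The possible observations form a set $S\subset K^\circ$, closed under positive scaling, such that every point of $K^\circ$ is a finite sum of points of $S$.
\end{assumption}

This is the setting of \cite{TWYZ25}. Indeed, each dual parameter is an escort mean of $F$. If $\Xi$ is convex and contains the values of $F$, it is therefore their convex hull, and $K^\circ$ is the cone over $\Xi$.

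For $\theta\in\Omega$, the vector $\bar y=y/(\theta\cdot y)$ is bounded on $K\setminus\{0\}$. Hence $\Phi$ is analytic, and
\[
-\nabla^2\log\Phi(\theta)=\E_\theta[\bar y\bar y^\top]-\lambda^{-1}\mathrm{Cov}_\theta(\bar y)
\]
is positive definite. Since $\log\Psi(y)=\inf_\theta\{\theta\cdot y-1-\log\Phi(\theta)\}$, Legendre duality shows that $\nabla\log\Phi$ and $\nabla\log\Psi$ are mutually inverse analytic maps. At corresponding points, $\theta\cdot y=\Phi(\theta)\Psi(y)=1$.

A {\it weighted sample} consists of $y_1,\ldots,y_n\in S$ and a vector $\mu$ in the open unit simplex. An ordinary {\it sample} has $\mu_i=1/n$; rational weights are obtained by repeating points. Put
\[
L(\theta):=\sum_{i=1}^n\mu_i\log(\theta\cdot y_i)-\log\Phi(\theta),\qquad L^*:=\inf_\Omega L.
\]
For a sample with log likelihood $\ell$ we have $L=\lambda\ell/n$, so an MLE is a minimizer of $L$. The iteration \eqref{eqn:original} takes the following form, and its fixed points are the critical points of $L$.

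\begin{algorithm}[Fixed-point iteration \cite{TWYZ25}] \label{alg:main}
Starting from $\theta(0)\in\Omega$, set
\[
\eta(k+1):=\sum_{i=1}^n\frac{\mu_iy_i}{\theta(k)\cdot y_i},\qquad \theta(k+1):=\nabla\log\Psi(\eta(k+1)).
\]
\end{algorithm}

We follow the iteration through the logarithms of its weights. For $t\in\R^n$, let $\eta_t:=\sum_ie^{t_i}y_i$, $\theta_t:=\nabla\log\Psi(\eta_t)$, and
\begin{equation} \label{eqn:h}
h(t):=\log\Psi(\eta_t),\qquad G(t):=h(t)-\mu\cdot t+\sum_{i=1}^n\mu_i\log\mu_i.
\end{equation}
The gradient $\pi(t):=\nabla h(t)$ has entries $e^{t_i}\theta_t\cdot y_i$ and lies in the open simplex. The function $G$ is invariant under adding multiples of $\mathbf 1=(1,\ldots,1)$. Finally, let $t(\theta)_i:=\log(\mu_i/(\theta\cdot y_i))$, so that one step of the algorithm is $\theta\mapsto\theta_{t(\theta)}$.

\begin{lemma} \label{lem:dual}
Under Assumption \ref{ass:main}, with $\KL$ the Kullback--Leibler divergence,
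\begin{equation} \label{eqn:sandwich}
G(t(\theta))\le L(\theta),\qquad L(\theta_t)=G(t)-\KL(\mu\|\pi(t)).
\end{equation}
The function $G$ is coercive modulo $\mathbf 1$, and $\min G=L^*$. The map $t\mapsto\theta_t$ is a bijection from the critical points of $G$ to the fixed points, and from the minimizers of $G$ to those of $L$. Moreover, \eqref{eqn:potentials} extends $L$ to a lower semicontinuous function on $K^*\setminus\{0\}$ whose minimizers all lie in $\Omega$.
\end{lemma}
\begin{proof}
Let $\eta=\eta_{t(\theta)}$. Then $\Phi(\theta)\Psi(\eta)\le\theta\cdot\eta=1$, which is the inequality in \eqref{eqn:sandwich}. The identity follows from $\Phi(\theta_t)\Psi(\eta_t)=1$. Since $\Psi$ is homogeneous and increasing in the order of $K$, we have $h(t)\ge\max_it_i+\min_i\log\Psi(y_i)$. This gives coercivity, locally uniformly in $\mu$. The equation $\pi(t)=\mu$ says that $t(\theta_t)=t$. Together with \eqref{eqn:sandwich}, this gives $\min G=L^*$ and both bijections.

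Lower semicontinuity follows from Fatou's lemma. As $\Phi$ is increasing, the inequality $\Phi(\theta)\Psi(y)\le\theta\cdot y$ extends to $\theta\in K^*\setminus\{0\}$, and so does $L^*\le G(t(\theta))\le L(\theta)$. If $L(\theta)=L^*$, the first inequality is an equality at the interior point $y=\eta$. Hence $\theta=\Phi(\theta)\nabla\Psi(\eta)\in\Omega$. \qed
\end{proof}

\begin{definition}
We call $\Psi$ geometrically convex if the function $h$ in \eqref{eqn:h} is convex for all $n$ and all $y_1,\ldots,y_n\in K^\circ$.
\end{definition}

By taking limits, $h$ is then convex also for points of $K$ whose sum lies in $K^\circ$. For interior points, convexity improves itself by a universal amount. The {\it Hilbert diameter} of $y_1,\ldots,y_n\in K^\circ$ is the finite number
\[
\Delta:=\max_{i,j}\sup_{\theta,\theta'\in\Omega}\log\frac{(\theta\cdot y_i)(\theta'\cdot y_j)}{(\theta\cdot y_j)(\theta'\cdot y_i)}.
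\]
We write $\tau:=\tanh(\Delta/4)<1$.

\begin{lemma} \label{lem:strong}
If Assumption \ref{ass:main} holds and $\Psi$ is geometrically convex, then
\begin{equation} \label{eqn:strong}
s^\top\nabla^2h(t)s\ge(1-\tau^2)\,\mathrm{Var}_{\pi(t)}(s),\qquad s,t\in\R^n.
\end{equation}
\end{lemma}
\begin{proof}
Write $\theta,\eta,\pi$ for $\theta_t,\eta_t,\pi(t)$. Let $\bar y_i=y_i/(\theta\cdot y_i)$ and $g=-\nabla^2\log\Phi(\theta)$. Then $\eta=\sum_i\pi_i\bar y_i=g\theta$ and $g^{-1}=-\nabla^2\log\Psi(\eta)$. Differentiation gives
\begin{equation} \label{eqn:hessian}
s^\top\nabla^2h(t)s=\sum_i\pi_is_i^2-v^\top g^{-1}v,\qquad v:=\sum_i\pi_is_i\bar y_i.
\end{equation}
Convexity says that $s\mapsto v$ is a contraction for these two quadratic forms. Its adjoint is then a contraction too, that is, $\sum_i\pi_i(u\cdot\bar y_i)^2\le u^\top gu$ for all $u$. The same argument applies to any other decomposition of $\eta$. Therefore
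\begin{equation} \label{eqn:variance}
\E(u\cdot Z)^2\le u^\top gu
\end{equation}
for every random vector $Z$ with mean $\eta$ that takes finitely many values in the compact section $K_\theta=\{z\in K:\theta\cdot z=1\}$. Boundary values are covered by shrinking $Z$ towards $\eta$.

Suppose that $u\cdot\eta=0$. The distribution $\sum_i\pi_i\delta_{\bar y_i}$ is a mixture of distributions with at most two atoms, under each of which $u\cdot z$ has mean zero. Consider a component on which $u\cdot z$ takes values $-a<0<b$, so that its second moment is $ab$. Replace it by the distribution with the same mean on the endpoints of the chord of $K_\theta$ through its two atoms. There $u\cdot z$ takes values $-A<-a$ and $B>b$, and the second moment becomes $AB$. Using supporting functionals of $K$ at the endpoints in the definition of $\Delta$, and then $Ab+aB\ge2\sqrt{ABab}$, we get
\[
e^\Delta\ge\frac{(A+b)(B+a)}{(A-a)(B-b)}\ge\left(\frac{\sqrt{AB}+\sqrt{ab}}{\sqrt{AB}-\sqrt{ab}}\right)^2.
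\]
Thus $ab\le\tau^2AB$. After replacing all such components, \eqref{eqn:variance} yields
\[
\sum_i\pi_i(u\cdot\bar y_i)^2\le\tau^2u^\top gu.
\]

Both sides of \eqref{eqn:strong} are invariant under adding a constant to $s$, so assume $\sum_i\pi_is_i=0$. Then $u=g^{-1}v$ satisfies $u\cdot\eta=\theta\cdot v=0$. By the Cauchy--Schwarz inequality,
\[
u^\top gu=\sum_i\pi_is_i(u\cdot\bar y_i)\le\tau\sqrt{\mathrm{Var}_\pi(s)}\sqrt{u^\top gu}.
\]
Since $u^\top gu=v^\top g^{-1}v$, \eqref{eqn:strong} follows from \eqref{eqn:hessian}. \qed
\end{proof}

\begin{proposition}[Uniqueness criterion] \label{prop:criterion}
Under Assumption \ref{ass:main}, the following are equivalent.
\begin{enumerate}
\item[(a)] Algorithm \ref{alg:main} has exactly one fixed point for every sample.
\item[(b)] $L$ has exactly one minimizer for every weighted sample.
\item[(c)] $\Psi$ is geometrically convex.
\end{enumerate}
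\end{proposition}
\begin{proof}
By Lemmas \ref{lem:dual} and \ref{lem:strong}, (c) implies (a) and (b). Suppose that some $h$ is not convex. Splitting each $y_i$ into points of $S$ exhibits $h$ as the restriction to a subspace of a function of the same kind. So we may assume $y_i\in S$. We work on the hyperplane $t_n=0$. By coercivity, $\pi$ maps it onto the open simplex.

By Sard's theorem, the analytic function $\det\nabla^2h$ is not identically zero. Hence there is a nonempty open set on which $\nabla^2h$ is invertible and has a negative eigenvalue. Its image under $\pi$ is open, so we can choose $t$ in it with $\mu:=\pi(t)$ rational. Then $t$ is a critical point of $G$ that is not a minimizer, and (a) fails.

If (b) held, then $G$ would have a unique minimizer $t_\mu$ for each $\mu$. The map $\mu\mapsto t_\mu$ would be continuous by coercivity, and injective because $\pi(t_\mu)=\mu$. By invariance of domain, its image would be open. The image is also closed, being the set of points at which the tangent plane of $h$ lies below the graph. So it would be the whole hyperplane and $h$ would be convex, a contradiction. \qed
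\end{proof}

To discuss complexity we need a sequence of models of growing dimension. Let $\alpha=-1/\lambda$. Our family $\F$ describes the direction of a vector $ry$ drawn from the exponential family proportional to $e^{-r\theta\cdot y}r^{\alpha-1}\dd r\,\dd\nu(y)$. We take $m$ independent vectors of this kind, each with its own parameter, and forget only their common scale.

\begin{definition}[Dirichlet power]
Let $\nu_m$ be the image of $\mathrm{Dirichlet}(\alpha,\ldots,\alpha)\otimes\nu^{\otimes m}$ under $(D,y^1,\ldots,y^m)\mapsto(D_1y^1,\ldots,D_my^m)$. The $m$-th Dirichlet power $\F_m$ is the $(\lambda/m)$-exponential family with reference measure $\nu_m$ and observations in $S^m$.
\end{definition}

The classical identity $\E(\sum_jD_ja_j)^{-m\alpha}=\prod_ja_j^{-\alpha}$ and the inequality of arithmetic and geometric means give the potentials
\begin{equation} \label{eqn:power}
\Phi_m(\theta_1,\ldots,\theta_m)=\prod_{j=1}^m\Phi(\theta_j)^{1/m},\qquad \Psi_m(y^1,\ldots,y^m)=m\prod_{j=1}^m\Psi(y^j)^{1/m}.
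\end{equation}
In particular, $\F_m$ inherits Assumption \ref{ass:main}. For fixed $\F$, one iteration in $\F_m$ costs $O(nm)$ arithmetic operations and $m$ evaluations of $\nabla\log\Psi$.

\begin{example}[Dirichlet perturbation]
If $d=0$ and $\nu=\delta_1$, then $\F_m$ is the Dirichlet perturbation with $m$ components. Here $\Psi_m$ is a multiple of the geometric mean, which is geometrically convex. For $m=2$, the points $(e^{\Delta/2},1)$ and $(1,e^{\Delta/2})$ give equality in \eqref{eqn:strong} at $t=0$. So the constant in Lemma \ref{lem:strong} is optimal.
\end{example}

\begin{theorem}[Dichotomy] \label{thm:main}
Let $\lambda<0$ and let $\F$ satisfy Assumption \ref{ass:main}.
\begin{enumerate}
\item[(I)] Suppose that every sample from $\F$ has a unique fixed point. Then so does every weighted sample from every $\F_m$. Algorithm \ref{alg:main} converges to the MLE from every $\theta(0)$, and $\varepsilon_k:=L(\theta(k))-L^*$ satisfies
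\[
\varepsilon_k\le\min\left\{\tanh^{2k}(\Delta/4)\,\varepsilon_0,\ \frac{\Delta^2}{2k}\right\},\qquad k\ge1.
\]
\item[(II)] Otherwise, there are constants $c,C>0$ and a finite set $\mathcal A\subset S$ for which the following problem is NP-hard. Given $m$ and a sample from $\F_m$ whose components are positive rational multiples of elements of $\mathcal A$, compute $L^*$ within additive error $c$. This remains true for samples with $n\le Cm$ and $\Delta\le2\log m+C$.
\end{enumerate}
\end{theorem}
\begin{proof}
(I) By Proposition \ref{prop:criterion}, $\Psi$ is geometrically convex, and by \eqref{eqn:power} so is $\Psi_m$. Thus it suffices to treat $m=1$. Uniqueness follows from Lemmas \ref{lem:dual} and \ref{lem:strong}. Let $t=t(\theta(k))$, $\pi=\pi(t)$ and $\delta=G(t)-L^*$. By \eqref{eqn:sandwich},
\begin{equation} \label{eqn:step}
\delta\le\varepsilon_k,\qquad\varepsilon_{k+1}=\delta-\KL(\mu\|\pi).
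\end{equation}
Let $h^*$ be the Legendre transform of $h$, defined on the open simplex. Inverting \eqref{eqn:strong} shows that the Hessian of $(1-\tau^2)h^*$ is at most that of the negative entropy. Their Bregman divergences are ordered in the same way, so
\[
(1-\tau^2)\delta=(1-\tau^2)\bigl(h^*(\mu)-h^*(\pi)-t\cdot(\mu-\pi)\bigr)\le\KL(\mu\|\pi).
\]
Now \eqref{eqn:step} gives $\varepsilon_{k+1}\le\tau^2\varepsilon_k$. Since $G$ is coercive with a unique minimizer modulo $\mathbf 1$, the iterates converge to the MLE $\hat\theta$.

Any two entries of $t-t(\hat\theta)$ differ by at most $\Delta$. Convexity of $G$ and Pinsker's inequality give
\[
\delta\le(\pi-\mu)\cdot(t-t(\hat\theta))\le\Delta\sqrt{\KL(\mu\|\pi)/2}.
\]
If $\varepsilon_{k+1}>0$, then \eqref{eqn:step} yields $1/\varepsilon_{k+1}-1/\varepsilon_k\ge\KL(\mu\|\pi)/\delta^2\ge2/\Delta^2$. Summing proves the second bound.

\medskip
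(II) Let $\mc(\Gamma)$ be the size of a maximum cut of a cubic graph $\Gamma$ with $N$ vertices. For some $c_0>0$, it is NP-hard to compute $\mc(\Gamma)$ within $c_0N$ \cite{BK99}. We reduce from this problem. Constants below may depend on $\F$, but not on $\Gamma$.

{\it Step 1: a vertex.} By Proposition \ref{prop:criterion}, some weighted sample $(y_i,\mu_i)$ has more than one minimizer. Normalized by $\theta\cdot y_1=1$, the minimizers form a compact set by Lemma \ref{lem:dual}. Choose $v$ such that $\theta\cdot v$ is not constant on this set. After adding a multiple of $y_1$ to $v$ and rescaling, we have $y_1\pm v\in K^\circ$, and the extreme values of $\theta\cdot v$ are $\pm\zeta$ with $0<\zeta<1$.

Write $y_1\pm v=x_1^\pm+\cdots+x_r^\pm$ with all terms in $S$. Splitting terms if necessary, we may use the same $r$ for both signs. Then $x^\pm:=(x_1^\pm,\ldots,x_r^\pm)$ are observations of $\F_r$. In $\F_r$, consider the points $(y_i,\ldots,y_i)/r$ with weights $\mu_i$. Their objective is
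\[
L(\bar\theta)+\log\Phi(\bar\theta)-\frac1r\sum_{a=1}^r\log\Phi(\theta_a),\qquad\bar\theta=\frac1r\sum_{a=1}^r\theta_a.
\]
Since $\log\Phi$ is strictly concave, its minimizers are the vectors $(\theta,\ldots,\theta)$ where $\theta$ minimizes $L$.

From now on, $y_i$, $L$ and $L^*$ refer to this weighted sample from $\F_r$. Let $\Sigma$ be the compact section $\{\sigma\cdot y_1=1\}$ of the closed dual cone, and let $M\subset\Sigma$ be the set of minimizers. By construction,
\begin{equation} \label{eqn:spin}
\sigma\cdot x^\pm=1\pm z(\sigma),\qquad|z(\sigma)|\le\zeta\qquad(\sigma\in M),
\end{equation}
and $z$ takes both values $\pm\zeta$ on $M$.

{\it Step 2: the graph.} View a point of $\F_{rN}$ as $N$ blocks from $\F_r$, one for each vertex. Fix $0<\rho<\mu_1$ and take the following points, whose unspecified blocks are zero.
\begin{itemize}
\item For each vertex $j$ and each $i$, put $y_i$ in block $j$. The weight is $\mu_i/N$ if $i>1$ and $(\mu_1-\rho)/N$ if $i=1$.
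\item For each ordered pair $(j,l)$ of adjacent vertices, put $x^+$ in block $j$ and $x^-$ in block $l$. The weight is $\rho/(3N)$.
\end{itemize}
The weights sum to one. Write block $j$ of the parameter as $s_j\sigma_j$ with $s_j>0$ and $\sigma_j\in\Sigma$. Set $a_j=\sigma_j\cdot x^+$ and $b_j=\sigma_j\cdot x^-$. Since $\Gamma$ is cubic, \eqref{eqn:power} shows that the objective $L_\Gamma$ satisfies
\begin{equation} \label{eqn:graph}
NL_\Gamma=\sum_jL(\sigma_j)+\frac\rho3\sum_{\{j,l\}\in\Gamma}\log\frac{(s_ja_j+s_lb_l)(s_jb_j+s_la_l)}{s_js_l}.
\end{equation}
Expanding the product shows that the last logarithm is at least
\[
J(\sigma_j,\sigma_l):=2\log\bigl(\sqrt{a_ja_l}+\sqrt{b_jb_l}\bigr),
\]
with equality when $s_j^2a_jb_j=s_l^2a_lb_l$.

By \eqref{eqn:spin}, on $M^N$ the sum of $J$ over the edges is a concave function of $(z(\sigma_j))_j\in[-\zeta,\zeta]^N$. It is therefore minimized at a corner of the cube, and all corners are attained. At a corner, $J=\log4$ on edges with equal signs and $J=\log4-\beta$ on the others, where $\beta=-\log(1-\zeta^2)>0$. Also, $s_j\equiv1$ gives equality above. So the minimum of $L_\Gamma$ subject to all $\sigma_j\in M$ is
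\[
V_\Gamma:=L^*+\rho\log2-\frac{\rho\beta}{3}\,\frac{\mc(\Gamma)}{N}.
\]

{\it Step 3: removing the constraint.} The points $x^\pm$ are interior, so $J$ is Lipschitz in each variable on $\Sigma$, with some constant $C_1$. Replacing the arguments of $J$ by nearest points of $M$ gives
\[
V_\Gamma-\omega(\rho)\le\inf L_\Gamma\le V_\Gamma,\qquad\omega(\rho):=L^*-\min_{\sigma\in\Sigma}\{L(\sigma)-\rho C_1\dist(\sigma,M)\}.
\]
Let $\sigma_\rho$ attain this minimum. Then $L(\sigma_\rho)\le L^*+O(\rho)$. By compactness and lower semicontinuity, $\dist(\sigma_\rho,M)\to0$ as $\rho\to0$. Consequently $\omega(\rho)\le\rho C_1\dist(\sigma_\rho,M)=o(\rho)$. Fix a rational $\rho$ with $\omega(\rho)\le c:=\rho\beta c_0/12$.

{\it Step 4: an ordinary sample.} Replace $\mu$ by a fixed rational probability vector so close to it that $\mu_1>\rho$ still holds and $L$ changes by at most $c$ on $\Sigma$. By \eqref{eqn:graph}, $L_\Gamma$ changes by at most $c$. The weights are now realized by $O(N)$ observations.

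Next, fill every zero block with $\kappa y_1/N$, so that all points lie in $S^{rN}$. This increases $L_\Gamma$ everywhere. At the parameter attaining $V_\Gamma$ the increase is $O(\kappa)$, which is at most $c$ for a small fixed rational $\kappa>0$. All components are now rational multiples of finitely many points of $S$. In the cone order, every block lies between constant multiples of $y_1/N$ and $y_1$, so $\Delta\le2\log N+O(1)$.

The optimal value of this sample is within $3c$ of $V_\Gamma$. Knowing it within $c$ determines $\mc(\Gamma)$ within $12cN/(\rho\beta)=c_0N$. \qed
\end{proof}

\section{Homogeneous cones} \label{sec:homogeneous}
In both examples of \cite{TWYZ25}, a linear group acts transitively on $K^\circ$ and $\Psi$ is a power function. We now decide the dichotomy for all power functions on homogeneous cones.

Start from the zero cone and the constant function $1$, and repeat the following step. Given a cone $K'$ and a function $\Psi'$, choose an exponent $s>0$, a vector space $U$ (possibly zero), and a quadratic map $Q:U\to K'$ vanishing only at $0$. Define
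\begin{equation} \label{eqn:siegel}
\begin{split}
K^\circ&=\{(r,u,y):r>0,\ y-Q(u)/r\in(K')^\circ\},\\
\Psi(r,u,y)&=r^s\,\Psi'(y-Q(u)/r).
\end{split}
\end{equation}
Every homogeneous cone arises in this way \cite{R66,V63}, and the functions $\Psi$ are its power functions with positive exponents. If the exponents sum to one and $|\lambda|$ is small, Gindikin's Laplace transform formula \cite{G64} realizes such a function as the dual potential of a family with $S=K^\circ$. A common rescaling of the exponents does not affect geometric convexity. To each step we attach the growth exponent
\[
\varrho:=\sup_{y\in(K')^\circ,\,u\in U}\ \limsup_{T\to\infty}\frac{\log\Psi'(y+TQ(u))}{\log T}.
\]
A homogeneous polynomial is called {\it hyperbolic} if it is positive on $K^\circ$ and has no complex zero with imaginary part in $K^\circ$.

\begin{theorem}[Explicit threshold] \label{thm:homogeneous}
For a function $\Psi$ constructed by \eqref{eqn:siegel}, the following are equivalent.
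\begin{enumerate}
\item[(a)] $\Psi$ is geometrically convex.
\item[(b)] $s\ge\varrho$ at every step.
\item[(c)] $\Psi$ is a product of nonnegative powers of hyperbolic polynomials.
\end{enumerate}
\end{theorem}
\begin{proof}
If $P$ is hyperbolic and $y_i\in K^\circ$, the homogeneous polynomial $P(\sum_iw_iy_i)$ has no zero with all $\mathrm{Im}\,w_i>0$. Its nonzero coefficients then have the same phase \cite[Theorem 6.1]{COSW04}, so they are positive. Hence $\log P(\sum_ie^{t_i}y_i)$ is convex, and (c) implies (a).

We prove (a)$\Rightarrow$(b)$\Rightarrow$(c) by induction. Each of (a) and (b) passes from $\Psi$ to $\Psi'$; for (a), use the points $(1,0,0)$ and $(0,0,y_i)$ of $K$. So we may assume that $\Psi'=\prod_jP_j^{c_j}$ with $P_j$ hyperbolic and $c_j\ge0$. Let $k_j$ be the degree in $T$ of $P_j(y+TQ(u))$ for generic $(y,u)$. Then $\varrho=\sum_jc_jk_j$.

Assume (a) and fix a generic $(y,u)$ with $y\in(K')^\circ$. Combine the points $(1,u,Q(u))$, $(1,-u,Q(u))$ and $(0,0,y)$ with coefficients $Ta$, $Tb$ and $1$. The value of $\Psi$ is
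\[
T^s(a+b)^s\,\Psi'\Bigl(y+\frac{4Tab}{a+b}Q(u)\Bigr).
\]
After division by $T^{s+\varrho}$, it tends to a positive multiple of $(ab)^\varrho(a+b)^{s-\varrho}$ as $T\to\infty$. The logarithm of this limit must be convex in $(\log a,\log b)$. This forces $s\ge\varrho$.

Assume (b). The functions $\widetilde P_j=r^{k_j}P_j(y-Q(u)/r)$ are homogeneous polynomials, positive on $K^\circ$, and $\Psi=r^{s-\varrho}\prod_j\widetilde P_j^{c_j}$. For complex $r=r_1+ir_2$, $u=u_1+iu_2$ and $y=y_1+iy_2$, expansion gives
\[
\mathrm{Im}\Bigl(y-\frac{Q(u)}r\Bigr)=y_2-\frac{Q(u_2)}{r_2}+\frac{Q(r_1u_2-r_2u_1)}{r_2|r|^2}.
\]
This lies in $(K')^\circ$ when $(r_2,u_2,y_2)\in K^\circ$. So the $\widetilde P_j$ are hyperbolic, as is $r$, which proves (c). \qed
\end{proof}

Clearing denominators in this way is the usual construction of the basic relative invariants of a homogeneous cone \cite{I01,N14}.

\begin{example} \label{eg:threshold}
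For the location-scatter $t$-distribution with $\gamma$ degrees of freedom, $\Psi$ is proportional to a power of $r^\gamma\det(Y-uu^\top/r)$. Here $\varrho=1$, which gives the threshold $\gamma\ge1$ known from \cite{KT91,KTV94}. In contrast, $r(y_1-u_1^2/r)(y_2-u_2^2/r)$ has $s=1$ and $\varrho=2$. The corresponding family with $S=K^\circ$ has a transitive symmetry group and an explicit iteration, yet it belongs to case (II).
\end{example}

\section{$q$-Gaussian graphical models} \label{sec:graphical}
Fix a rational $\gamma>0$. For a graph $H$ on $m$ vertices, the centered $t$ graphical model \cite{FD11} is
\[
p(x;\Theta)\propto\det(\Theta)^{1/2}(1+x^\top\Theta x)^{-(\gamma+m)/2},\qquad x\in\R^m,
\]
where $\Theta$ is positive definite and vanishes at the off-diagonal non-edges of $H$. It is a $\lambda$-exponential family with $\lambda=-2/(\gamma+m)$. The statistic is $y=(1,xx^\top)$, restricted to the diagonal and the edges. Up to explicit constant factors,
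\begin{equation} \label{eqn:student}
\Phi(\theta_0,\Theta)^{\gamma+m}=\theta_0^\gamma\det\Theta,\qquad\Psi(r,Y)^{\gamma+m}=r^\gamma\det\widehat Y,
\end{equation}
where $\widehat Y$ is the positive definite completion of $Y$ whose inverse vanishes at the non-edges \cite{L96}. Observations may lie on the boundary of $K$, so Theorem \ref{thm:main} does not apply to them directly. However, the algorithm is defined and \eqref{eqn:sandwich} holds whenever $\sum_iy_i\in K^\circ$.

If $H$ is a disjoint union of cliques, $\det\widehat Y$ is a hyperbolic polynomial. Then $G$ is convex and every fixed point is an MLE. Every other graph contains an induced path on three vertices, whose factor $\det\widehat Y$ is the second function in Example \ref{eg:threshold}. We show that such paths already cause a strong form of hardness.

Call $\theta$ an {\it $\varepsilon$-fixed point} if the next iterate $\theta^+$ satisfies $|\theta^+\cdot y_i/(\theta\cdot y_i)-1|\le\varepsilon$ for all $i$. The class $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ \cite{FGHS22} consists, informally, of search problems whose solutions are guaranteed both by Brouwer's theorem and by a monotone potential. These are the two arguments used in \cite{TWYZ25}.

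\begin{theorem}[Hardness on forests] \label{thm:forest}
Fix a rational $\gamma>0$. Let the input be a graph $H$ whose components are single vertices or paths on three vertices, and observations $x_1,\ldots,x_n\in\mathbb Q^m$ for which an MLE exists.
\begin{enumerate}
\item[(a)] For every fixed integer $c\ge0$, it is NP-hard to compute the maximum log likelihood within additive error $(nm)^c$.
\item[(b)] It is CLS-hard to find a rational $\varepsilon$-fixed point, where $\varepsilon>0$ is given in binary.
\end{enumerate}
\end{theorem}
\begin{proof}
We first describe functions that $G$ can represent. Let $w_0=1$ and $w_1,\ldots,w_N>0$. Consider nonzero forms $A=\sum_{i=0}^Na_i^2w_i$ and $B=\sum_{i=0}^Nb_i^2w_i$ with rational $a_i,b_i$. When $a_ib_i=0$ for all $i$, put
\[
[A,B]:=2\log A+2\log B-\log(A+B).
\]
Let $f$ be a sum of terms $\log A$, $[A,B]$ and $-\log w_i$, and let $R>0$ be rational. We construct in polynomial time an instance for which
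\begin{equation} \label{eqn:realize}
(\gamma+m)G(t)=f(w)+\gamma\log\Bigl(1+R^{-2}\sum_{i=1}^Nw_i\Bigr)+\mathrm{const},\quad w_i=R^2e^{t_i-t_0},
\end{equation}
with an explicit constant.

The instance has weighted points $x_0,\ldots,x_N$. For each term $\log A$, add an isolated vertex at which $x_i$ has entry $a_i$. In the matrix $Y=\sum_iw_ix_ix_i^\top$, it contributes the factor $A$ to $\det\widehat Y$. For each term $[A,B]$, add a path on which $x_i$ has entries $(a_i-b_i,a_i+b_i,a_i-b_i)$. On each edge, $Y$ has diagonal entries $A+B$ and off-diagonal entry $A-B$. The factor of a path is the product of its two edge minors divided by the central diagonal entry, namely $(4AB)^2/(A+B)$.

By inserting terms $\log w_i-\log w_i$, we may assume that $-\log w_i$ occurs $n_i\ge1$ times. By inserting terms $\log w_0=0$, we may assume $n_0:=\gamma+m-\sum_{i\ge1}n_i>0$. Give $x_i$ the weight $n_i/(\gamma+m)$ and multiply $x_1,\ldots,x_N$ by $R$. Then \eqref{eqn:student} gives \eqref{eqn:realize}. The weights are realized by a sample of size $n=O(m)$.

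\medskip
(a) Let $\Gamma$ be a cubic graph on $N$ vertices. Take $W=4^{N^{2c+2}}$, $R=NW$ and
\[
f(w)=\sum_{\{i,j\}\in\Gamma}\log\frac{w_iw_j}{(w_i+w_j)^2}+4\sum_{i=1}^N\log\frac{(1+w_i/W)(1+w_i)}{w_i}.
\]
An edge term equals $2[w_i,w_j]-3\log w_i-3\log w_j$, so $f$ has the required form, and $n,m=O(N)$. With $u_i=\log w_i$ and $I=[0,\log W]$, we have uniformly
\[
f=-\sum_{\{i,j\}\in\Gamma}|u_i-u_j|+4\sum_i\dist(u_i,I)+O(N).
\]
Projecting $u$ onto $I^N$ changes the first sum by at most $3\sum_i\dist(u_i,I)$. Thus $f$ is coercive in $u$, and an MLE exists by \eqref{eqn:sandwich}. On $I^N$ the maximum of $\sum|u_i-u_j|$ is $\mc(\Gamma)\log W$. The second term of \eqref{eqn:realize} is nonnegative, and is $O(1)$ on $I^N$. Hence $(\gamma+m)L^*=\mathrm{const}-\mc(\Gamma)\log W+O(N)$. The maximum log likelihood is $-n(\gamma+m)L^*/2$. Knowing it within $(nm)^c=O(N^{2c})$ determines $\mc(\Gamma)$ for large $N$.

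\medskip
(b) Ghosh and Hollender \cite[Theorem 1]{GH24} proved that the following problem is CLS-complete. Given a symmetric rational matrix $M\in[1,2]^{N\times N}$ and $\delta>0$ in binary, find $\xi$ in the unit simplex with
\begin{equation} \label{eqn:nash}
\xi^\top M\xi\le\min_i(M\xi)_i+\delta.
\end{equation}
This is a symmetric $\delta$-equilibrium of the game with common payoffs $2-M_{ij}$. After moving the entries by at most $\delta/4$ within $[1,2]$ and halving $\delta$, we may assume that the off-diagonal entries are squares of rationals and that $M_{ii}=6c_i^4$ with $c_i$ rational.

Let $s$ be a small power of $1/4$. Set $R^{-2}=s^3$ and $v_i=sc_i^2w_i$, and take
\begin{align*}
f(w)={}&2\sum_{i<j}\log\frac{(1+sM_{ij}w_i)(1+sw_j)}{1+sM_{ij}w_i+sw_j}\\
&+\sum_i\left(\log\frac{(1+v_i)^4}{1+4v_i}-2\log(1+s^2w_i)+\log\frac{s^3+w_i}{w_i}\right).
\end{align*}
Up to a constant this has the required form, because $-\log(1+a)=[1,a]-2\log a$ and
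\[
2\log\frac{(1+a)(1+b)}{1+a+b}=[1+a,b]+[1+b,a]-2\log a-2\log b.
\]

Let $D_i$ be the derivative of \eqref{eqn:realize} with respect to $\log w_i$. The derivative of the last display with respect to $\log a$ is $2ab/((1+a)(1+a+b))\ge0$. The second term of \eqref{eqn:realize} contributes between $0$ and $\gamma s^3w_i$. The remaining contribution to $D_i$ is
\[
\frac{12v_i^2}{(1+v_i)(1+4v_i)}-\frac{2s^2w_i}{1+s^2w_i}-\frac{s^3}{s^3+w_i}.
\]
Here $12v_i^2=2s^2M_{ii}w_i^2$. The first fraction is at least $27/13$ if $v_i\ge3$, and at least $s^2w_i^2/26$ otherwise. For small $s$, it follows that $D_i\ge s^2$ whenever $w_i\ge53$. On $(0,53]^N$, the same formulas give
\begin{equation} \label{eqn:gradient}
D_i=2s^2w_i\bigl((Mw)_i-1+O(Ns)\bigr)-\frac{s^3}{s^3+w_i}.
\end{equation}
So, when $Ns$ is small, $D_i\le-1/4$ in this box whenever $w_i\le s^3$. Therefore $G$ attains its minimum at some $w\in[s^3,53]^N$, and an MLE exists.

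Let $\theta$ be an $\varepsilon$-fixed point with $\varepsilon=s^6/(\gamma+m)$, and let $w$ correspond to $t(\theta)$. It is a rational function of $\theta$. Since $\pi_i(t(\theta))/\mu_i=\theta^+\cdot y_i/(\theta\cdot y_i)$, we have $|D_i|\le s^6$ for all $i$. Hence $w\in[s^3,53]^N$, and \eqref{eqn:gradient} becomes
\[
(Mw)_i=1+r_i+O(Ns),\qquad r_i:=\frac{s}{2w_i(s^3+w_i)}>0.
\]
Now $r_i=O(N)$ and $r_iw_i^2\le s$, so $r_iw_i=O(\sqrt{Ns})$. Writing $|w|=\sum_{i=1}^Nw_i$, we obtain
\[
w^\top Mw\le|w|+O(N^2\sqrt s),\qquad\min_i(Mw)_i\ge1-O(Ns).
\]
The second inequality implies $|w|\ge1/3$. Thus $\xi=w/|w|$ satisfies \eqref{eqn:nash} with error $O(N^2\sqrt s)$. This is below $\delta$ for an $s$ with polynomially many bits. \qed
\end{proof}

\end{document}
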